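\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\maxflow}{maxflow}

\title{Fire allocation against supply networks in a NCW-type model:\\ the computational threshold $\sqrt e$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a non-linear Lanchester battle in which a homogeneous Blue force faces Red combat units and supply agents linked by arbitrary flow networks, one for each kind of supply. Each Red entity operates at most one arc of each network. The scarcest supply determines the Red firepower, which is concave in the strength of each entity. In general, no fire allocation maximizes the number of Blue troops at all times. We show that a constant factor in troops makes up for this. For every $c>\sqrt e$, an order of targets with the following property can be computed in polynomial time. If some allocation wins with $B_0$ troops, then the order wins with $cB_0$ troops, and at every instant it retains at least as large a fraction of them as any allocation retains of $B_0$. The constant is sharp: for $c<\sqrt e$ and sufficiently many kinds of supply, merely finding an order that wins with $cB_0$ troops is NP-hard. We also give a square-law index that determines the least winning force up to the sharp factor $\sqrt e$. Three worked examples illustrate the results.
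\end{abstract}

\section{Introduction}

Lanchester's equations of 1916 \cite{Lan} lead to the square law, which tells how many troops are needed to defeat a homogeneous enemy. Against a mixed enemy, the answer also depends on how the fire is allocated. Taylor \cite{Tay} treated this question by optimal control in 1974. In 2014, Lin and MacKay \cite{Mac} solved it for one force fighting many independent ones: the opponents should be eliminated one at a time, in an order given by the attrition rates.

In Network Centric Warfare (NCW) \cite{Alb} the opponents are not independent, since the firepower of a unit depends on those who support it. Kim, Moon and Shin \cite{Kim} studied a Lanchester model with one supporting entity. Nguyen, Vu, Ta, Bui and Hy \cite{NCW} allowed $n$ supply agents, each attached directly to the Red force. They asked for a piece-wise constant allocation that maximizes the Blue troops \emph{at every time}, and proposed to attack the entity with the largest ``threatening rate''. The same rule was applied to other fixed configurations in \cite{Sup,Mix}. Networked Lanchester forces have also been optimized numerically \cite{Kal}, and the division of troops among separate battlefields is treated in \cite{Sla}.

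Real supplies pass through intermediate depots, can be rerouted, and come in kinds that do not replace one another. An agent may then be harmless to lose alone and decisive to lose together with others. In this setting the largest-rate rule can need arbitrarily many times the necessary force, and an allocation that is best at every time need not exist (Experiment~2). Even in the model of \cite{NCW}, the rule is not best at every time (Experiment~1). So we ask how much larger the Blue force must be for one computable plan to match all allocations at all times.

This paper answers the question for flow networks of arbitrary topology. The Blue force is homogeneous, each Red entity operates at most one arc for each kind of supply, and the Red firepower is concave in the strength of each entity. The model of \cite{NCW} is a special case. We prove the following.
\begin{itemize}
\item For every $c>\sqrt e\approx1.649$, one can compute in polynomial time an order of targets $\pi$ such that
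\[
B^\pi(t;cB_0)\ \ge\ c\,B^P(t;B_0)\qquad\text{for all allocations $P$ and all }t\ge0,
\]
provided that some allocation wins with $B_0$ troops. Here $B^P(t;B_0)$ is the number of Blue troops at time $t$. For $c>\sqrt3$ the proviso is not needed (Theorems~\ref{main} and~\ref{algo}).
\item For $c<\sqrt e$ and sufficiently many kinds of supply, it is NP-hard, under the same proviso, even to find an order that wins with $cB_0$ troops (Theorem~\ref{hard}).
\item The least winning force lies between $\beta$ and $\sqrt e\,\beta$, where $\beta$ is an explicit index built from minimum cuts. Neither constant can be improved.
\end{itemize}

The closest earlier work comes from two other areas. A single attack on a flow network under a budget is the interdiction problem \cite{Woo,Phi}. It is roughly as hard to approximate as the densest subgraph problem \cite{Che}, but its Lagrangian relaxation is a minimum cut problem \cite{Bur,Roy}, and we use this fact. Our way of joining single attacks along a shortest path is that of Goemans and Kleinberg \cite{Goe} for the minimum latency problem. Archer, Levin and Williamson \cite{Arc} showed that Lagrangian solutions suffice there, and Griesbach, Hommelsheim, Klimm and Schewior \cite{Gri} obtained a factor $e$ from this method in expanding search. Our upper bound on the least winning force is an adaptation of these ideas. The main new points are that the same constant suffices at every instant of the non-linear battle, and that it is the exact threshold for polynomial time.

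Section~2 contains the model, the theorems and their proofs. Section~3 works out three examples, and Section~4 concludes.

\section{Main Results}

\subsection{The Model}

The Red party consists of $n$ entities, which may be combat units or supply agents. Our notation is as follows.
\begin{itemize}
\item $B$: the number of Blue troops, initially $B_0>0$.
\item $A^i$, $i\in N=\{1,\dots,n\}$: the number of troops of the $i$th entity, initially $A^i_0>0$.
\item $x_i=A^i/A^i_0$: its surviving fraction.
\item $r_i>0$: the attrition rate of $B$ against $A^i$.
\item $\tau_i=A^i_0/r_i$: the effort needed to eliminate $A^i$. We put $\tau(S)=\sum_{i\in S}\tau_i$.
\item $F(x)$: the firepower of the Red party.
\item $F[S]$: the value of $F$ when $x_i=0$ for $i\in S$ and $x_i=1$ for $i\notin S$.
\item $P=(p_1,\dots,p_n)$: a fire allocation, that is, a measurable function of time with $p_i\ge0$ and $\sum_ip_i\le1$.
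\end{itemize}
The battle is governed by
\begin{equation}\label{model}
\frac{dB}{dt}=-F(x),\qquad \frac{dA^i}{dt}=-p_ir_iB\quad\text{while }A^i>0 .
\end{equation}
It stops when $B=0$ or $F(x)=0$, and all strengths then remain constant. Blue \emph{wins} if the battle stops with $B>0$. We write $B^P(t;B_0)$ for the solution, and $B_*$ for the infimum of the $B_0$ with which some allocation wins. An \emph{order} $\pi$ is a list of entities, each attacked with full fire until it is eliminated. It gives a piece-wise constant allocation.

Throughout we assume:
\begin{quote}
(H) $F$ is Lipschitz on $[0,1]^n$, it is non-decreasing and concave in each variable separately, and $F[N]=0<F[\emptyset]$.
\end{quote}

A \emph{supply network} consists of directed graphs $G_1,\dots,G_m$, one for each kind of supply. Each has a source, a sink, and arc capacities measured in the firepower that they can sustain. An arc is operated by at most one entity, and an entity operates at most one arc of each graph. Arcs without an operator cannot be attacked. Depots and combat units are represented by arcs, by the usual splitting of a node. We say that $F$ \emph{belongs to} the network if it satisfies (H) and
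\begin{equation}\label{net}
F[S]=\min_{1\le k\le m}\maxflow(G_k-S)\qquad(S\subseteq N),
\end{equation}
where $G_k-S$ is $G_k$ without the arcs operated by $S$.

Our results hold however partial losses are modelled, subject to (H). There are two natural choices. In the \emph{proportional} model, the capacity of each arc operated by $A^i$ is multiplied by $x_i$. Then $F$ is a minimum of affine functions. In the \emph{availability} model, $F(x)$ is the expectation of $F[S]$ when each $i$ lies in $S$ independently with probability $1-x_i$. Then $F$ is affine in each variable.

The model of \cite{NCW} has a combat unit $R$ and
\[
F=R\sum_i\bigl(\alpha^i_d+(\alpha^i_c-\alpha^i_d)A^i/A^i_0\bigr).
\]
This is the availability model of a single graph. The agents operate parallel arcs of capacities $(\alpha_c^i-\alpha_d^i)R_0$, next to an unoperated arc of capacity $R_0\sum_i\alpha^i_d$. These are followed by one arc of capacity $R_0\sum_i\alpha_c^i$, operated by $R$. The threatening rates of \cite{NCW} are exactly the ratios of capacity to effort. Parallel copies of such graphs give the model of \cite{Sup}.

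\subsection{Fire allocation of the Blue force}

For $\lambda\ge0$ and $u\ge0$, define
\begin{equation}\label{index}
\phi(\lambda)=\min_{S\subseteq N}\bigl(F[S]+\lambda\tau(S)\bigr),\qquad
f(u)=\max_{\lambda\ge0}\bigl(\phi(\lambda)-\lambda u\bigr),\qquad
\beta^2=\int_0^\infty\phi'(\lambda)^2\,d\lambda .
\end{equation}
The function $\phi$ is concave, piece-wise linear, zero at $0$ and eventually constant. Hence $f(u)=\int_0^\infty(\phi'(\lambda)-u)_+\,d\lambda$ is non-negative and non-increasing, and $\beta^2=2\int_0^\infty f$.

Let $X(t)=\int_0^tB$ be the effort spent up to time $t$, as in \cite{NCW}. Then $\sum_i\tau_i(1-x_i)\le X$. By (H), the function $F(x)+\lambda\sum_i\tau_i(1-x_i)$ attains its minimum at a vertex of the cube, so it is at least $\phi(\lambda)$. Therefore, for every allocation and up to the end of the battle,
\begin{equation}\label{square}
F(x(t))\ge f(X(t)),\qquad B(t)^2=B_0^2-2\int_0^{X(t)}F\,dX .
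\end{equation}
If Blue wins, then $f(X)=0$ at the end, and \eqref{square} gives $B_0>\beta$. Also, an order that reduces $F$ to zero wins exactly when $B_0^2>2\int F\,dX$. This integral is taken along the whole order and does not depend on $B_0$.

We now construct the order. For $\theta\ge1$, a \emph{$\theta$-list} is a family of subsets of $N$ that contains $\emptyset$ and, for each $\lambda\ge0$, a set $S$ with
\[
F[S]+\lambda\tau(S)\le\theta\phi(\lambda).
\]
The family of all subsets is a $1$-list. Given a $\theta$-list, repeatedly discard a member if another member has no larger $\tau$ and no larger $F$. What remains is a $\theta$-list $S_0=\emptyset,S_1,\dots,S_L$, and the numbers $s_j=\tau(S_j)$ and $F_j=F[S_j]$ satisfy
\[
0=s_0<s_1<\dots<s_L,\qquad F_0>F_1>\dots>F_L=0 .
\]
Compute
\begin{equation}\label{dp}
w_0=0,\qquad w_k=\min_{j<k}\,(w_j+s_kF_j).
\end{equation}
Following minimizers back from $L$ gives indices $0=j_0<j_1<\dots<j_I=L$. The \emph{order built from the list} has $I$ stages. In stage $i$, Blue eliminates the surviving members of $S_{j_i}$, one after another. This order does not depend on $B_0$.

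\begin{theorem}\label{main}
Let $F$ satisfy \textup{(H)}, and let $\pi$ be the order built from a $\theta$-list. Assume one of the following:
\begin{itemize}
\item[\textup{(a)}] $c=\theta\sqrt e$ and $B_0\ge\beta$ (the latter holds whenever some allocation wins with $B_0$ troops);
\item[\textup{(b)}] $c=\theta\sqrt3$ and $B_0>0$ is arbitrary.
\end{itemize}
Then
\begin{equation}\label{anytime}
B^\pi(t;cB_0)\ge c\,B^P(t;B_0)\qquad\text{for every allocation $P$ and every }t\ge0.
\end{equation}
In case \textup{(a)}, the order $\pi$ wins with $cB_0$ troops. In particular, $\beta\le B_*\le\sqrt e\,\beta$.
\end{theorem}

The two battles in \eqref{anytime} spend effort at different speeds, so a comparison at equal effort is not enough. We shall compare the times that they take to fall to a given fraction of their troops. The next lemma is the estimate for one stage.

\begin{lemma}\label{stage}
Let $V$ be a concave piece-wise linear function on $[0,1]$ with $V(0)=0$ and all slopes at least $1$. For $\rho\in\{e,3\}$, put
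\[
h(u)=\sup_{0<v\le1}\frac{V(v)-V(u)}{v},\qquad z(u)=\Bigl(2\int_u^1h\Bigr)^{1/2},\qquad \delta=\rho\int_0^1h-V(1).
\]
\begin{itemize}
\item[\textup{(i)}] The functions $h$ and $z$ are strictly decreasing. The increasing function $\psi$ defined on $[0,z(0)]$ by $\psi(z(u))=h(u)$ satisfies $\psi(z)\ge z$.
\item[\textup{(ii)}] If $\rho=e$, then $\delta\ge\delta_0:=\sinh1-1=0.1752\ldots$. If $\rho=3$, then $\delta>0.31$. In both cases, $z_-=\sqrt{2\delta/\rho}$ and $z_+=\sqrt{2(1+\delta)/\rho}$ lie in $(0,z(0)]$.
\item[\textup{(iii)}] If $\rho=e$, then $\displaystyle\int_{z_-}^{z_+}\frac{dz}{\psi(z)}\le\sqrt e\,(z_+-z_-)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $g=V(1)-V$. This function is convex, $g(1)=0$, and $g(v)\le g(u)-(v-u)$ for $u\le v$. Taking $v=1$ in the definition of $h$ gives $h(u)\ge g(u)\ge1-u$, so $z(u)\ge1-u$. Also $h\le V'(0)<\infty$.

(i) As a function of $u$, each quotient in the definition of $h$ has slopes at most $-1$. So $0\le h(u')\le h(u)-(u'-u)$ for $u\le u'$. Integrating in $u'$ gives $z(u)^2\le h(u)^2$.

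(ii) Let $\rho=e$ and put
\[
\Gamma(u)=V(1)-e\int_0^uh=\frac e2z(u)^2-\delta .
\]
For $0<v\le1/e$ we have $eh(v)\ge(g(v)-g(ev))/v$. Integrate over $[\varepsilon,u]$ and let $\varepsilon\to0$. Since $\int_\varepsilon^{e\varepsilon}g(v)\,dv/v\to g(0)=V(1)$, we get
\begin{equation}\label{small}
\Gamma(u)\le\int_u^{eu}\frac{g(v)}v\,dv\le g(u)-(e-2)u\qquad(0<u\le1/e).
\end{equation}
The outer inequality also holds at $u=0$. Using the first inequality at $u=1/e$,
\[
\delta=e\int_{1/e}^1h-\Gamma(1/e)\ge\int_{1/e}^1\Bigl(e-\frac1v\Bigr)g(v)\,dv\ge\int_{1/e}^1\Bigl(e-\frac1v\Bigr)(1-v)\,dv=\delta_0 .
\]
For $\rho=3$, the bound $\int_0^1h\ge\frac12$ gives $\delta\ge\delta_0+(3-e)/2>0.31$. Finally, $z(0)^2=2(V(1)+\delta)/\rho\ge z_+^2$.

(iii) Put $\bar z=1-1/e$. We first sharpen (i) to
\begin{equation}\label{sharp}
\psi(z)\ge z+\frac e2(z-\bar z)^2-(\delta-\delta_0)\qquad(z\ge\bar z).
\end{equation}
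Write $z=z(u)$. Since $\frac e2\bar z^2+\delta_0=e-2$, inequality \eqref{sharp} says that $h(u)-\Gamma(u)\ge(e-2)(1-z)$. For $u\le1/e$ this follows from \eqref{small} and $u\ge1-z$.

Now let $1/e<u<1$. We use the first inequality of \eqref{small} at $1/e$ and the bound $eh(v)\ge g(v)/v$ on $[1/e,u]$, and then the convexity of $g$:
\[
\Gamma(u)\le\int_u^1\frac{g(v)}v\,dv\le g(u)\int_u^1\frac{1-v}{(1-u)v}\,dv=g(u)\int_0^1\frac{(1-u)\xi}{1-(1-u)\xi}\,d\xi .
\]
The last integral decreases in $u$ and equals $1/(e-1)$ at $u=1/e$. As $h(u)\ge g(u)$ and $h(u)\ge z\ge\bar z$, we obtain
\[
h(u)-\Gamma(u)\ge\frac{e-2}{e-1}\,h(u)\ge\frac{e-2}e\ge(e-2)(1-z).
\]
This proves \eqref{sharp}.

Next define
\[
\Delta(\delta)=\int_{z_-}^{z_+}\Bigl(\frac1z-\sqrt e\Bigr)dz=\frac12\ln\Bigl(1+\frac1\delta\Bigr)+\sqrt{2\delta}-\sqrt{2+2\delta}.
\]
One has $\Delta(\delta_0)=0.0104\ldots<0.011$. On $[\delta_0,0.19]$,
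\[
\Delta'(\delta)=-\frac1{2\delta(1+\delta)}+\frac1{\sqrt{2\delta}}-\frac1{\sqrt{2+2\delta}}\le-2.21+1.70-0.64<-1 .
\]
Thus $\Delta(\delta)<0.011-(\delta-\delta_0)$ on this interval, and $\Delta(0.19)<0$. There are two cases.
\begin{itemize}
\item[1.] $\delta\ge0.19$. Both $z_-$ and $z_+$ increase with $\delta$, so the mean of $1/z$ over $[z_-,z_+]$ decreases. Hence $\Delta(\delta)<0$, and (iii) follows from $\psi(z)\ge z$.
\item[2.] $\delta_0\le\delta<0.19$. Then $z_-<0.38$ and $z_+\ge\sqrt{1-e^{-2}}>0.9298$. So $[z_-,z_+]$ contains $J=[\bar z,\bar z+0.297]$. On $J$, let $\gamma(z)$ be the positive part of $\frac e2(z-\bar z)^2-(\delta-\delta_0)$. There $z<0.93$ and $\gamma<0.12$, so $z(z+\gamma)<1$. By (i) and \eqref{sharp}, $1/\psi\le1/(z+\gamma)\le1/z-\gamma$ on $J$. Moreover,
\[
\int_J\gamma\ge\frac e6(0.297)^3-0.297(\delta-\delta_0)>0.0118-(\delta-\delta_0)>\Delta(\delta).
\]
Using $\psi(z)\ge z$ outside $J$, we get $\int_{z_-}^{z_+}(1/\psi-\sqrt e)\,dz\le\Delta(\delta)-\int_J\gamma<0$. \qedhere
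\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
\emph{Step 1: a concave function.} For $v\ge0$, let
\[
W(v)=\min_{0\le j\le L}(w_j+vF_j).
\]
This function is concave, non-decreasing and piece-wise linear, with $W(0)=0$. By \eqref{dp}, the sequence $w_k$ is non-decreasing. So the terms with $j\ge k$ are at least $w_k$, and $W(s_k)=w_k$. We claim that
\begin{equation}\label{key}
W(v)\le W(u)+v\,\theta f(u/\theta)\qquad(u\ge0,\ v>0).
\end{equation}
Let $\mu\ge0$ be the right derivative of $W$ at $u$, and let $\lambda=\mu/v$. Choose $j$ with $F_j+\lambda s_j\le\theta\phi(\lambda)$. Then
\[
W(v)\le W(s_j)+vF_j\le W(u)+\mu(s_j-u)+vF_j\le W(u)+v\bigl(\theta\phi(\lambda)-\lambda u\bigr),
\]
and \eqref{key} follows from the definition of $f$.

\emph{Step 2: a lower bound for the battle under $\pi$.} Let $\rho=e$ in case (a) and $\rho=3$ in case (b). Put
\[
Y_\pi(t)=B^\pi(t;cB_0)/\sqrt\rho,\qquad Y_P(t)=\theta B^P(t;B_0).
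\]
Both start at $y_0=\theta B_0$, and \eqref{anytime} says that $Y_\pi\ge Y_P$. Define levels $y_i\ge0$ by
\[
y_i^2=\bigl(y_0^2-2w_{j_i}/\rho\bigr)_+ .
\]
Let $Q(t)$ be the continuous function that starts at $y_0$, descends from $y_{i-1}$ to $y_i$ at speed $F_{j_{i-1}}/\sqrt\rho$ for $i=1,\dots,I$, and then stays at $y_I$.

Stage $i$ takes effort at most $s_{j_i}$, and $F\le F_{j_{i-1}}$ from its beginning onwards. So it adds at most $w_{j_i}-w_{j_{i-1}}$ to $\int F\,dX$. By \eqref{square}, $Y_\pi\ge y_i$ until stage $i$ is complete, and $Y_\pi\ge y_I$ always. Consequently, $Y_\pi$ descends at speed at most $F_{j_{i-1}}/\sqrt\rho$ whenever $Y_\pi<y_{i-1}$. This proves $Y_\pi\ge Q$. It remains to show that $Y_P\le Q$.

\emph{Step 3: the speed of the battle under $P$.} Fix $i$ with $y_{i-1}>0$, and let $s=s_{j_i}$ and $\ell=F_{j_{i-1}}$. Measure effort in units of $s$, firepower in units of $\ell$, Blue troops in units of $\sqrt{s\ell}$ and time in units of $\sqrt{s/\ell}$. All the relations above are unchanged, so we may assume $s=\ell=1$.

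Then $W(v)\le w_{j_{i-1}}+v$, with equality at $v=1$. By concavity, all slopes of $W$ on $[0,1]$ are at least $1$. Apply Lemma~\ref{stage} to $V=W|_{[0,1]}$. By \eqref{key},
\begin{equation}\label{hf}
h(u)\le\theta f(u/\theta)\qquad(0\le u\le1).
\end{equation}
Put $a=y_0^2-z(0)^2$. Since $w_{j_i}=V(1)$ and $w_{j_{i-1}}=V(1)-1$,
\[
y_{i-1}^2=a+z_+^2,\qquad y_i^2=(a+z_-^2)_+ .
\]
In case (a), \eqref{hf} gives $z(0)^2\le\theta^2\beta^2\le y_0^2$, so $a\ge0$ and $y_i>0$. By induction, $y_I>0$. Thus $Y_\pi$ is bounded away from zero, and $\pi$ wins in finite time.

In either case, consider a moment at which $Y_P=y\in(y_i,y_{i-1}]$. Choose $u\in[0,1)$ with $z(u)^2=y^2-a$. If $X$ is the effort spent in the battle under $P$, then \eqref{square} and \eqref{hf} give
\[
2\int_0^uh=y_0^2-y^2\ge2\theta^2\int_0^Xf\ge2\int_0^{\min(\theta X,1)}h .
\]
Hence $\theta X\le u$, and
\[
\theta F\ge\theta f(X)\ge h(\theta X)\ge h(u)=\psi\bigl(\sqrt{y^2-a}\bigr)\ge z_->0 .
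\]
So that battle has not stopped, and $Y_P$ descends at speed at least $\psi(\sqrt{y^2-a})$.

\emph{Step 4: comparison of times.} We show that
\begin{equation}\label{time}
\int_{y'}^{y_{i-1}}\frac{dy}{\psi(\sqrt{y^2-a})}\le\sqrt\rho\,(y_{i-1}-y')\qquad(y_i\le y'\le y_{i-1}).
\end{equation}
The integrand decreases in $y$, so its mean is largest when $y'=y_i$. It suffices to bound that mean by $\sqrt\rho$.

In case (a), substitute $y^2=a+z^2$. The mean becomes a mean of $1/\psi(z)$ over $[z_-,z_+]$ with weight $z/\sqrt{a+z^2}$. The weight is non-decreasing because $a\ge0$, while $1/\psi$ is decreasing. By Chebyshev's integral inequality, the weighted mean is at most the unweighted one. The latter is at most $\sqrt e$ by Lemma~\ref{stage}(iii).

In case (b), write $y=(1-\xi)y_i+\xi y_{i-1}$ with $0\le\xi\le1$. Then $y^2\ge(1-\xi^2)y_i^2+\xi^2y_{i-1}^2$, so $y^2-a\ge2(\delta+\xi^2)/3$. By Lemma~\ref{stage}(i) and (ii), the mean is at most
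\[
\sqrt{\tfrac32}\int_0^1\frac{d\xi}{\sqrt{\delta+\xi^2}}=\sqrt{\tfrac32}\,\arsinh(\delta^{-1/2})<\sqrt{\tfrac32}\,\arsinh1.8<\sqrt3 .
\]

The left side of \eqref{time} bounds the time that $Y_P$ takes to descend from $y_{i-1}$ to $y'$. The right side is the time that $Q$ takes. This comparison does not depend on the units. Adding over the stages, $Y_P$ reaches each level in $[y_I,y_0]$ no later than $Q$ does. Hence $Y_P\le Q\le Y_\pi$, which is \eqref{anytime}.

We saw after \eqref{square} that $B_*\ge\beta$. Case (a) with $\theta=1$ and $B_0=\beta$ gives $B_*\le\sqrt e\,\beta$.
\end{proof}

When $F$ is linear, attacking in decreasing order of threatening rates gives $F=f(X)$ throughout, so $B_*=\beta$. Thus $\beta$ extends the classical square law. It also gives a criterion for victory when both parties depend on supplies.

\begin{corollary}
Suppose that the Blue party also consists of entities, with a firepower $\tilde F$ that satisfies \textup{(H)} and has index $\tilde\beta$. Thus $\tilde F$ replaces $B$ in the equations for the $A^i$, and Red allocates $F$ among the Blue entities in the same way. If $\tilde\beta>\sqrt e\,\beta$, then the order built from a $1$-list reduces $F$ to zero in finite time with $\tilde F>0$, whatever Red does.
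\end{corollary}

\begin{proof}
The inequality $y_I>0$ for $B_0=\beta$ says that $w_L<e\beta^2/2$. Let $\tilde X=\int_0^tF\,dt$ be the Red effort. As in \eqref{square}, $\tilde F\ge\tilde f(\tilde X)$. The bound on the stages in Step~2 gives
\[
\int_0^{\tilde X}\tilde f\le\int_0^tF\tilde F\,dt\le w_L<\int_0^\infty\tilde f .
\]
So $\tilde f(\tilde X)$, and hence $\tilde F$, is bounded away from zero. Blue therefore needs only a finite time.
\end{proof}

For supply networks, a short list can be found quickly. In statements about running time, the input consists of the graphs, their operators and capacities, and the efforts $\tau_i$. All numbers are rational and written in binary.

\begin{theorem}\label{algo}
Fix $c>\sqrt e$. Given a supply network, one can compute in polynomial time an order $\pi$ such that the following holds for every $F$ belonging to the network. If some allocation wins with $B_0$ troops, then $\pi$ wins with $cB_0$ troops and satisfies \eqref{anytime}. If $c>\sqrt3$, the order can be chosen so that \eqref{anytime} also holds for every $B_0>0$.
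\end{theorem}

\begin{proof}
A $\theta$-list is also a $\theta'$-list for $\theta'\ge\theta$. By Theorem~\ref{main} and \eqref{dp}, it suffices to compute a $\theta$-list in polynomial time for any fixed rational $\theta>1$.

By \eqref{net} and the max-flow min-cut theorem, $\phi(\lambda)$ is a minimum over graphs $G_k$, cuts of $G_k$, and sets $S$. Fix the graph and the cut. An arc of capacity $b$ operated by $A^i$ contributes $b$ if $i\notin S$, and $\lambda\tau_i$ if $i\in S$. Distinct arcs have distinct operators, so these choices are independent. Therefore we give each such arc the capacity $\min(b,\lambda\tau_i)$ and find the smallest cut among the $m$ graphs. The operators of the arcs of that cut with $b/\tau_i>\lambda$ form a minimizer $S(\lambda)$ in \eqref{index}.

After multiplying by a common denominator, we may assume that all capacities and efforts are integers. Let $\lambda_j=\theta^j/(\tau(N)+1)$ for $j=0,1,\dots$, up to the first value that is at least $F[\emptyset]$. There are polynomially many such values. We claim that $\emptyset$ and the sets $S(\lambda_j)$ form a $\theta$-list.
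\begin{itemize}
\item[1.] For $\lambda\ge F[\emptyset]$, the empty set is a minimizer, since all $\tau_i\ge1$.
\item[2.] For $\lambda_j\le\lambda\le\theta\lambda_j$, the value of $S(\lambda_j)$ is at most $\theta\phi(\lambda_j)\le\theta\phi(\lambda)$.
\item[3.] Since $\phi(\lambda_0)\le\lambda_0\tau(N)<1$, we have $F[S(\lambda_0)]=0$. For $\lambda\le\lambda_0$, the value of this set is $\lambda\phi(\lambda_0)/\lambda_0$, which is at most $\phi(\lambda)$ by concavity. \qedhere
\end{itemize}
\end{proof}

The threatening rates $b/\tau_i$ thus keep a role in a general network. In each stage, Blue chooses a threshold $\lambda$ and one cut of one supply graph, and eliminates every entity on that cut whose rate exceeds $\lambda$. The recursion \eqref{dp} decides which thresholds to use.

\subsection{The factor $\sqrt e$ cannot be lowered}

We use the following theorem of Petrank \cite{Pet} on three-dimensional matching. There is a constant $0<\varepsilon_0<1$ such that, given disjoint sets $U_1,U_2,U_3$ of size $\nu$ and a set of triples $T\subseteq U_1\times U_2\times U_3$, it is NP-hard to distinguish between:
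\begin{itemize}
\item[] \emph{Yes}: $T$ contains $\nu$ pairwise disjoint triples;
\item[] \emph{No}: every family of pairwise disjoint triples in $T$ has at most $(1-\varepsilon_0)\nu$ members.
\end{itemize}
We may assume that every element lies in some triple.

\begin{theorem}\label{hard}
Let $1\le c<\sqrt e$. There are integers $m$ and $B_0$, depending only on $c$, such that the following hold for supply networks with $m$ series-parallel graphs and equal efforts $\tau_i$, whichever $F$ belonging to the network is used.
\begin{itemize}
\item[\textup{(a)}] It is NP-hard to distinguish between $B_*<B_0$ and $B_*>cB_0$.
\item[\textup{(b)}] Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns an order that wins with $cB_0$ troops whenever some allocation wins with $B_0$ troops.
\item[\textup{(c)}] Some such network has $B_*>c\beta$.
\end{itemize}
\end{theorem}

\begin{proof}
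Since $c^2<e$, we can choose a rational $\zeta\in(0,1)$ and then $m\ge2$ such that $B_0=\lceil\sqrt{4+2\ln m}\,\rceil$ satisfies
\begin{equation}\label{choice}
2(1-\zeta)^3e\ln m>c^2B_0^2+2 .
\end{equation}
We build a network in which the effort spent on cutting one kind of supply can be fully reused against the others in the Yes case, and hardly at all in the No case. In this proof, a \emph{cut} is an inclusion-minimal set of arcs that meets every path from source to sink.

\emph{Step 1: $m$ graphs on one set of arcs.} Let $\Omega_1=T\times\{1,2,3\}^m$. For each $k$ we arrange $\Omega_1$ into a graph $H_k$. For an element $v\in U_j$ and a triple $\sigma\ni v$, join in parallel the arcs $(\sigma,\eta)$ with $\eta_k=j$. Call this the block $(v,\sigma)$. For each $v$, join its blocks in series. Finally, join these $3\nu$ chains in parallel. Every member of $\Omega_1$ is used exactly once.

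A cut of $H_k$ consists of one block from each chain, so it lets every element choose a triple containing it. It has $M_1=3^m\nu$ arcs. In the Yes case, the choices given by a perfect matching define the same cut in all the $H_k$.

In the No case, let $d(\sigma)\in\{0,1,2,3\}$ be the number of elements that choose $\sigma$. Then $\sum_\sigma d(\sigma)=3\nu$, and the triples with $d(\sigma)=3$ are pairwise disjoint. So
\[
\sum_\sigma d(\sigma)^2\le2\sum_\sigma d(\sigma)+3\,\#\{\sigma:d(\sigma)=3\}\le9\nu(1-\varepsilon_0/3).
\]
For $k\ne l$, cuts of $H_k$ and $H_l$ with counts $d$ and $d'$ share exactly $3^{m-2}\sum_\sigma d(\sigma)d'(\sigma)$ arcs. By the Cauchy--Schwarz inequality, this is at most $(1-\varepsilon_0/3)M_1$.

\emph{Step 2: amplification.} We substitute a graph into its own arcs, a device used for longest paths in \cite{Kar}. Let $H_k^1=H_k$, and obtain $H_k^D$ by replacing each arc of $H_k^{D-1}$ by a copy of $H_k$. Its set of arcs is $\Omega=\Omega_1^D$. A cut of $H_k^D$ consists of a cut of $H_k^{D-1}$, with a cut of $H_k$ chosen inside each of its arcs.

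By induction, every cut has $M=M_1^D$ arcs. In the Yes case, all the $H_k^D$ have a common cut. In the No case, cuts of two different graphs share at most $(1-\varepsilon_0/3)^DM$ arcs. We fix a constant $D$ for which this is at most $\zeta M/m$.

\emph{Step 3: the supply network.} Choose an integer $q=O(\log|\Omega|)$ with $m|\Omega|e^{-\zeta q}\le\zeta$. The entities are the pairs $(\omega,j)$ with $\omega\in\Omega$ and $1\le j\le mq$. Each has effort $1/(qM)$. Put
\[
\ell_0=1,\qquad\ell_k=1/k\quad(1\le k<m),\qquad\ell_m=0 .
\]
To form $G_k$, replace each arc $\omega$ of $H_k^D$ by $kq$ parallel arcs of capacity $1$. Their operators are $(\omega,1),\dots,(\omega,kq)$, and we call this set the \emph{$k$-bundle} over $\omega$. Add an unoperated arc of capacity $\ell_k$ in parallel with the whole graph, and then an unoperated arc of capacity $1$ in series. The construction takes polynomial time.

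Say that $S$ \emph{severs} kind $k$ if it contains the $k$-bundles over all arcs of some cut of $H_k^D$. The maximum flow of $G_k-S$ is then $\ell_k$, and otherwise it is $1$. So $F[S]=\ell_k$, where $k$ is the largest severed kind, or $0$ if there is none.

\emph{Step 4: the Yes case.} Blue eliminates the entities $(\omega,j)$ over the common cut, in increasing order of $j$. Kind $k$ is severed at effort $k$. Hence
\begin{equation}\label{yes}
B_*^2\le2\sum_{k=0}^{m-1}\ell_k<4+2\ln m\le B_0^2 .
\end{equation}

\emph{Step 5: the No case.} Here we must allow for split fire and partial losses. Call a bundle \emph{weak} if the $x_i$ of its members sum to at most $\zeta q$. Call kind $k$ \emph{exposed} if the $k$-bundles over all arcs of some cut of $H_k^D$ are weak. Let $\kappa(x)$ be the largest exposed kind, or $0$ if there is none.

Let the random set $S$ contain each $i$ independently with probability $1-x_i$. By (H) and Jensen's inequality in each variable, $F(x)\ge\mathbb E\,F[S]$. A bundle that is not weak lies in $S$ with probability $\prod_i(1-x_i)\le e^{-\zeta q}$, and there are $m|\Omega|$ bundles. So with probability at least $1-\zeta$, only exposed kinds are severed. Thus
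\begin{equation}\label{weak}
F(x)\ge(1-\zeta)\,\ell_{\kappa(x)} .
\end{equation}

Consider any battle that Blue wins. The number $\kappa$ starts at $0$, never decreases, and ends at $m$ by \eqref{weak}. Let its values be $0=k_0<k_1<\dots<k_K=m$. Let $X_j$ be the effort at which $k_j$ is first reached, and let $C_j$ be a cut that exposes kind $k_j$ at that moment.

By Step~2, at least $(1-\zeta)M$ arcs of $C_j$ lie in none of $C_1,\dots,C_{j-1}$. The weak $k_j$-bundle over each of them has absorbed effort at least $(k_j-\zeta)/M\ge(1-\zeta)k_j/M$. Bundles over distinct arcs are disjoint, so
\[
X_j\ge(1-\zeta)^2(k_1+\dots+k_j).
\]
Together with \eqref{weak}, this gives
\[
\int F\,dX\ge(1-\zeta)\sum_{j=1}^K(\ell_{k_{j-1}}-\ell_{k_j})X_j\ge(1-\zeta)^3\sum_{j=1}^Kk_j\ell_{k_{j-1}} .
\]
The terms of the last sum have product $m$, and $y\ge e\ln y$ for all $y>0$. So the sum is at least $e\ln m$. By \eqref{square} and \eqref{choice},
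\begin{equation}\label{no}
B_*^2>c^2B_0^2+2 .
\end{equation}

\emph{Step 6: conclusion.} Part (a) follows from \eqref{yes} and \eqref{no}.

For (b), run the supposed algorithm within its time bound. If it returns an order $i_1,i_2,\dots$ that reduces $F$ to zero, compute
\[
\Sigma=\sum_j\tau_{i_j}F[\{i_1,\dots,i_{j-1}\}].
\]
The efforts are equal and at most $1$, and $F$ decreases from $1$ to $0$. So $\Sigma-1\le\int F\,dX\le\Sigma$ along the order. In the Yes case the order wins with $cB_0$ troops, which gives $2\Sigma<c^2B_0^2+2$. In the No case this inequality is impossible, by \eqref{no} and $B_*^2\le2\Sigma$. The two cases would thus be distinguished in polynomial time.

For (c), note that kind $k$ can always be severed by a set of effort $k$. Hence $f(k)\le\ell_k$, and $\beta^2\le2\sum_{k<m}\ell_k<B_0^2$. By \eqref{no}, every No instance has $B_*>c\beta$. Such instances exist: take $\nu$ large, and let $T$ consist of all triples that meet one fixed triple.
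\end{proof}

\section{Numerical illustrations}

The values below come from \eqref{square} in closed form. The \emph{required force} of an order is $(2\int F\,dX)^{1/2}$. Our order is built from the list of all subsets.

\subsection{Experiment 1: The largest rate is best only at first}

We take the data of Experiment~2 in \cite{NCW}, with $B_0=160$.
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
$(R_0,A_0^1,A_0^2)$&$(\alpha_d^1,\alpha_c^1)$&$(\alpha_d^2,\alpha_c^2)$&$(r_R,r_1,r_2)$\\ \hline
$(120,30,20)$&$(0.15,0.4)$&$(0.1,0.3)$&$(0.5,0.15,0.4)$\\ \hline
\end{tabular}
\end{center}
The efforts are $240$, $200$ and $50$. The graph of $f$ joins $(0,84)$, $(50,60)$ and $(240,0)$, so $\beta\approx136.4$. The largest-rate rule and \eqref{dp} both give the order $A^2\to R$.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
Order&$B''(0)/B_0$&$\int F\,dX$&Required force&Survivors\\ \hline
$A^2\to R$&$0.48$&$10800$&$147.0$&$63.2$\\ \hline
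$R$&$0.35$&$10080$&$142.0$&$73.8$\\ \hline
\end{tabular}
\end{center}
The first order keeps more troops at small times, and the second keeps more at the end. So the allocation proposed in \cite{NCW} does not maximize $B(t)$ for all $t$. With $B_0=145$ it loses a battle that the direct attack wins.

\subsection{Experiment 2: A supply agent with spare capacity}

Consider the proportional model of a path with two arcs. An agent $A$ with effort $1$ operates an arc of capacity $2$, and a combat unit $R$ with effort $\tau_R=100$ operates an arc of capacity $1$. Thus $F=\min(2x_A,x_R)$.

Fire on $A$ has no immediate effect, so the rule that attacks the largest instantaneous rate $\tau_i^{-1}\partial F/\partial x_i$ attacks $R$ to the end. It requires $\sqrt{\tau_R}=10$ troops. Our order attacks $A$ and requires $\sqrt{3/2}\approx1.22$ troops, while $\beta=1$. The ratio of the two required forces is unbounded as $\tau_R$ grows.

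With $B_0=2$, no allocation is best at all times. While $X\le\frac12$, we have $F=1-X/100+\eta(t)$, where $\eta\ge0$ vanishes only if all fire has gone to $R$. Solving $X''=-F$ shows that $B(t)$ falls short of its value under the attack on $R$ by $\int_0^t\cosh((t-s)/10)\,\eta(s)\,ds$. So an allocation that is always best must attack $R$ until $X=\frac12$. After a further effort $u\le1$ it still faces $F\ge0.995(1-u)$. Its total $\int F\,dX$ therefore exceeds $0.99$, whereas the attack on $A$ gives $0.75$.

\subsection{Experiment 3: Two kinds of supply}

Let $A^1$ deliver fuel and $A^2$ ammunition to a combat unit $R$, with efforts $1$, $3$ and $8$ respectively. Part of each supply cannot be attacked, and in the proportional model
\[
F=\min(6+6x_1,\ 2+10x_2,\ 12x_R).
\]
The recursion \eqref{dp} gives the following values.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
$S_j$&$\emptyset$&$\{A^1\}$&$\{A^2\}$&$\{R\}$\\ \hline
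$(s_j,F_j)$&$(0,12)$&$(1,6)$&$(3,2)$&$(8,0)$\\ \hline
$w_j$&$0$&$12$&$30$&$46$\\ \hline
\end{tabular}
\end{center}
Our order is $A^1\to A^2\to R$. Its required force is $8.86$, which lies between $\beta=\sqrt{44}\approx6.63$ and $\sqrt e\,\beta\approx10.94$. It is not exactly optimal, since $A^2\to R$ requires $8.45$. With $10$ troops, no winning allocation keeps more than $\sqrt{56}$ of them, about $75\%$. With $10\sqrt e$ troops, our order keeps about $84\%$.

\section{Conclusion}

Against a supply network, the Blue force cannot in general maximize its troops at every time. If the battle can be won at all, then with slightly more than $\sqrt e$ times the troops, one order of targets keeps at every instant at least the best fraction attainable by the original force. This order is computed from minimum cuts and threatening rates. Unless $\mathrm P=\mathrm{NP}$, no factor below $\sqrt e$ lets a polynomial-time algorithm guarantee even a winning order for all supply networks.

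Two questions remain open. The number of kinds of supply in Theorem~\ref{hard} grows as $c$ approaches $\sqrt e$, and we do not know the threshold for a single kind. For battles that no allocation wins, we have proved \eqref{anytime} in full generality only with $\sqrt3$ in place of $\sqrt e$.

\end{document}
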